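\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\CLKID}{\ensuremath{\mathbf{CLKID}^\omega}}
\newcommand{\seq}{\vdash}
\newcommand{\impl}{\supset}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\wl}{\mathtt{l}}
\newcommand{\wri}{\mathtt{r}}
\newcommand{\wf}{\mathtt{f}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{{\downarrow}_{#1}}

\title{Atomic Cuts Cannot Be Eliminated from First-Order Proof Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cut-elimination method CERES for first-order proof schemata stops at proofs with atomic cuts. We show that the remaining cuts cannot, in general, be eliminated within proof schemata. We give a proof schema with one parameter, no defined symbols and only atomic cuts whose end-sequent has no cut-free proof schema.

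This follows from a trade-off between cuts and width, the largest number of formulas in a sequent. The $\alpha$-th instance of our schema has bounded width and $O(3^\alpha)$ cuts. Every proof of the same sequent with width $w\le\alpha/3$ and quantifier-free cuts has at least $3^{\alpha-3w-1}$ different atoms in its cuts. This is optimal up to a constant factor in the width: every proof of width $w$ with $N$ cuts, all atomic, can be turned into a proof of width at most $(2d+1)w$ with at most $N/2^d$ different cut formulas. The construction also gives a sequent that has a cyclic proof with atomic cuts but none whose cuts avoid one uninterpreted predicate, and clause sets of tree-like resolution width at most $5$ whose cut-free proofs need unbounded width.

\smallskip
\noindent\textbf{Keywords:} Cut-elimination, atomic cuts, schemata, width, cyclic proofs.
\end{abstract}

\section{Introduction}

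By Gentzen's theorem~\cite{Gentzen}, every valid first-order sequent has a proof built from instances of its subformulas. The method CERES of Baaz and Leitsch~\cite{BL} stops one step earlier, at an \emph{atomic cut normal form} (ACNF), a proof in which all cut formulas are atoms. For a single proof little is lost, since a simple transformation removes these cuts.

Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} extended CERES to \emph{proof schemata}, which are recursive descriptions of infinite sequences of proofs. Their aim is to describe the corresponding cut-free proofs by finite means as well. Their main theorem (Theorem~8.1) yields ACNFs. They regard the removal of atomic cuts as inessential, and from their Section~4 on they count ACNFs as cut-free. Later work has strengthened the formalism by more parameters and more general recursion, and it also stops at atomic or quantifier-free cuts~\cite{LPW,CLL,LLM}.

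We show that the last step cannot be taken within proof schemata. We construct a sequent $S(n,z)$ that has a proof schema with only atomic cuts, but no cut-free proof schema. The obstruction is the \emph{width} of a proof, the largest number of formulas in one of its sequents. The instances of a proof schema have bounded width, while every cut-free proof of $S(\alpha,z)$ has width greater than $\alpha/3$. Hence additional parameters, defined symbols and stronger forms of recursion do not help.

We also determine the cost of removing only some of the cuts. The $\alpha$-th instance of our schema has about $\frac32\cdot 3^\alpha$ cuts. For $2\le K\le 3^{\alpha+1}$, the least width of an ACNF of $S(\alpha,z)$ with at most $3^\alpha/K$ different cut formulas is
\[
\Theta(\log K).
\]
In particular, every proof schema for $S$ whose instances are ACNFs needs a constant fraction of the number of cuts of ours. The upper bound comes from a transformation that works for every ACNF, so the example is a worst case.

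It has long been known that atomic cuts can shorten tree-like propositional proofs (see~\cite{Urquhart}). Such bounds do not decide our question, since schemata can describe proof trees of any primitive recursive growth. The closest earlier result is due to Papamakarios~\cite{Pap}, who proved a quadratic gap between the width of resolution and the width of cut-free proofs. To our knowledge this is the largest published gap. For schemata one needs bounded against unbounded width, and our clause sets provide this even for tree-like resolution. Condoluci~\cite{Condoluci} proved that a propositional version of schematic CERES is incomplete; that result concerns the format of the refutation schemata. In the cyclic calculus \CLKID~\cite{BS}, cut-elimination fails by a theorem of Oda, Brotherston and Tatsuta~\cite{OBT} (see also~\cite{OK}). The counterexamples there are entailments between two inductive predicates. Our sequent gives a counterexample in which the only inductive predicate is that of the natural numbers, and which remains one when all cuts not containing a certain uninterpreted predicate are allowed.

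The scope of the result should be kept in mind. The method of~\cite{DLRW} returns a refutation schema together with projections, and the sequents described in this way may grow with the parameter. We do not exclude descriptions of cut-free proofs with growing sequents. We show that the growth is unavoidable and determine its rate.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:schema} defines the proof schema. Section~\ref{sec:ground} analyzes its ground clauses, and Section~\ref{sec:lower} derives the lower bound. The matching upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:main} draws the consequences for proof schemata, cyclic proofs and resolution.

\section{Notations and Definitions}\label{sec:not}

We use the calculus \LK\ of~\cite{DLRW}. Sequents are pairs of multisets of formulas, and the \emph{merge} of two sequents is $(\Gamma\seq\Delta)\circ(\Pi\seq\Lambda)=(\Gamma,\Pi\seq\Delta,\Lambda)$. The axioms are $C\seq C$ for atoms $C$. Weakening and contraction are explicit rules, and the binary rules merge the contexts of their premises. Proofs are trees. There are two sorts, $\omega$ for numbers and $\iota$ for individuals. We write $t+1$ for the successor of $t$ and identify numbers with numerals.

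\begin{definition}[width]
The \emph{width} of a proof is the largest number of formula occurrences in one of its sequents.
\end{definition}

\begin{definition}[proof schema~{\cite[Section 6]{DLRW}}]
A \emph{proof schema} consists of proof symbols $\psi_1,\ldots,\psi_p$. Each $\psi_j$ has an end-sequent $S_j(n,\bar x)$ with $n:\omega$, a \emph{base proof} of $S_j(0,\bar x)$ and a \emph{step proof} of $S_j(k+1,\bar x)$. A leaf of these proofs is an axiom or a \emph{proof link} $\psi_{j'}(a,\bar t)$, which stands for a proof of $S_{j'}(a,\bar t)$. The step proof of $\psi_j$ may contain links $\psi_j(k,\bar t)$. For all other links $j'>j$, and $a$ contains no variable except $k$. The end-sequent of the schema is $S_1$.
\end{definition}

A proof schema may also use function and predicate symbols defined by primitive recursion, with a rule for rewriting by their definitions. The \emph{instance} $\Phi\ev\alpha$ of a schema $\Phi$ is obtained by unfolding all links, starting from $\psi_1(\alpha,\bar x)$, and normalizing the defined symbols. It is an \LK-proof~\cite[Proposition 6.1]{DLRW}. A proof schema is \emph{cut-free} if none of its proofs contains a cut, atomic or not. The only further property of proof schemata that the lower bound needs is the following.

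\begin{proposition}\label{prop:bounded}
For every proof schema $\Phi$ there is a $w$ such that all $\Phi\ev\alpha$ have width at most $w$.
\end{proposition}
\begin{proof}
Every sequent of $\Phi\ev\alpha$ arises from one of the finitely many sequents in $\Phi$ by substitution and normalization. Neither changes the number of formula occurrences.
\end{proof}

\section{A Proof Schema with Atomic Cuts}\label{sec:schema}

We use a predicate symbol $P$ with argument sorts $\iota,\omega,\iota$, a constant $c:\iota$ and function symbols $l,r\colon\iota\to\iota$ and $f\colon\omega\times\iota\to\iota$. All of them are uninterpreted. Let
\begin{align*}
A&=\forall i\,\forall y\; P(f(i,y),i,f(i,y)),\\
B&=\forall i\,\forall x\,\forall y\,\forall z\;\bigl(P(f(i,y),0,z)\land P(x,i+1,y)\\
 &\hspace{10em}\impl P(x,i,l(y))\lor P(x,i,r(y))\bigr),\\
G&=\exists v\;P(c,0,v),
\end{align*}
and let $S(n,z)$ be the sequent
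\[
A,\;B,\;P(c,n,z)\seq G.
\]
One may read $P(x,i,y)$ as ``the node $y$, at height $i$ in the binary tree $x$, is marked''. A node $y$ at height $i+1$ has an auxiliary tree $f(i,y)$ of height $i$, whose root is marked by $A$. By $B$, a mark passes from a node to one of its children, provided that the auxiliary tree of the node has a marked leaf. The sequent says that a mark in the tree $c$ reaches a leaf.

\begin{proposition}\label{prop:schema}
$S(n,z)$ is the end-sequent of a proof schema $\Psi$ without defined symbols in which all cuts are atomic. The proof $\Psi\ev\alpha$ has width at most $11$ and contains $\frac32(3^\alpha-1)$ cuts.
\end{proposition}
\begin{proof}
Let $D(i,x,y)$ be the sequent $P(x,i+1,y)\seq P(x,i,l(y)),P(x,i,r(y))$. The schema has two proof symbols. The first, $\varphi(n,z)$, has the end-sequent $S(n,z)$. The second, $\psi(n,i,x,y,z)$, has the end-sequent
\[
\bigl(A,B,P(f(i,y),n,z)\seq\bigr)\circ D(i,x,y).
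\]
The base proof of $\varphi$ consists of an axiom, $\exists{:}r$ and two weakenings. The base proof of $\psi$ consists of four axioms, the inferences $\land{:}r$, $\lor{:}l$ and $\impl{:}l$, four inferences $\forall{:}l$ which introduce $B$, and a weakening.

For a term $t:\iota$ let $\delta(t)$ be the following derivation. Its left premise comes from an axiom by two inferences $\forall{:}l$.
\begin{prooftree}
\footnotesize
\AxiomC{$A\seq P(f(k,z),k,f(k,z))$}
\AxiomC{$(\psi(k,k,t,z,f(k,z)))$}
\dashedLine
\UnaryInfC{$(A,B,P(f(k,z),k,f(k,z))\seq)\circ D(k,t,z)$}
\RightLabel{$cut,c{:}l$}
\BinaryInfC{$(A,B\seq)\circ D(k,t,z)$}
\end{prooftree}
Both end-sequents have the form $U(n,z)=(P(t,n,z)\seq)\circ R$, where $n$ and $z$ are not free in $t$ or $R$. For $\varphi$ we have $t=c$ and $R=(A,B\seq G)$. For $\psi$ we have $t=f(i,y)$ and $R=(A,B\seq)\circ D(i,x,y)$. In both cases the step proof is
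\begin{prooftree}
\footnotesize
\AxiomC{$(\delta(t))$}
\noLine
\UnaryInfC{$(A,B\seq)\circ D(k,t,z)$}
\AxiomC{$U(k,l(z))$}
\RightLabel{$cut,c^*$}
\BinaryInfC{$(P(t,k+1,z)\seq P(t,k,r(z)))\circ R$}
\AxiomC{$U(k,r(z))$}
\RightLabel{$cut,c^*$}
\BinaryInfC{$U(k+1,z)$}
\end{prooftree}
where $c^*$ denotes contractions, and $U(k,l(z))$ and $U(k,r(z))$ are links to the symbol being defined.

The largest sequent is the conclusion of the last cut for $\psi$, before the contractions. It has $7+6-2=11$ formulas. Each step proof has three cuts and three links, so the number of cuts satisfies $N_0=0$ and $N_{\alpha+1}=3N_\alpha+3$.
\end{proof}

\section{The Ground Clause Sets}\label{sec:ground}

We first study the propositional content of $S$. Fix a number $h$ and consider the words of length at most $h$ over $\{\wl,\wri,\wf\}$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $\eps$ for the empty word.

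A \emph{root} is a word that is empty or ends in $\wf$. The \emph{block} of a root $b$ consists of the words $bv$ with $v\in\{\wl,\wri\}^*$. Every word $u$ lies in exactly one block, whose root we denote by $\rt(u)$. The words of length $h$ are the \emph{leaves}. So the block of $b$ is a complete binary tree with $2^{h-|b|}$ leaves.

\begin{definition}[the clause set $\Ccal_h$]
There is a propositional variable $p_u$ for each word $u$, and $\Ccal_h$ consists of the clauses
\begin{itemize}
\item[(C1)] $p_b$, for each root $b$;
\item[(C2)] $\neg p_v$, for each leaf $v$ in the block of $\eps$;
\item[(C3)] $\neg p_v\lor\neg p_u\lor p_{u\wl}\lor p_{u\wri}$, for $|u|<h$ and each leaf $v$ in the block of $u\wf$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:res}
The schema $\Psi$ corresponds to the following tree-like resolution refutation of $\Ccal_h$. Let $D_u=\neg p_u\lor p_{u\wl}\lor p_{u\wri}$. We derive $\neg p_v\lor D_u$ for all $u$ and all $v$ in the block of $u\wf$, by induction on $h-|v|$. For a leaf $v$ this is (C3). Otherwise we resolve $\neg p_{v\wf}\lor D_v$ with $p_{v\wf}$ to get $D_v$, and then resolve with $\neg p_{v\wl}\lor D_u$ and $\neg p_{v\wri}\lor D_u$. In the block of $\eps$, the same steps without $D_u$ lead from (C2) to $\neg p_\eps$, which contradicts (C1). No clause of this refutation has more than $5$ literals.
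\end{example}

Read from the bottom, a cut-free proof obtains a literal only by decomposing a clause, and we may choose which literal to follow. In (C3) we prefer $\neg p_v$, which excludes just one of many leaves. We give up this choice only for blocks that lie deep, compared with the number of literals the proof is storing. We now describe a family of sets of literals that makes this precise. Such families are the standard tool for width lower bounds~\cite{AD,Pap}, and the accounting is modelled on the pebbling of binary trees~\cite{PH}.

For the rest of this section let $w\ge1$ and $h\ge 3w$. We say that $p_u$ and $\neg p_u$ belong to the block that contains $u$.

\begin{definition}[coherent set]
A \emph{path assignment} of a block is given by one of its leaves $v$. For $u$ in the block, it makes $p_u$ true iff $u\preceq v$. A set $Q$ of literals is \emph{coherent} if, for every block, some path assignment satisfies the literals of $Q$ that belong to this block.
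\end{definition}

A coherent set has no complementary literals. Every path assignment of the block of $b$ satisfies $p_b$, and it satisfies $D_u$ for all $u$ in the block with $|u|<h$. For $|u|<h$ we single out the following literal of $D_u$:
\[
e(u)=\begin{cases}p_{u\wl}&\text{if $u$ is a root,}\\ \neg p_u&\text{otherwise.}\end{cases}
\]
It belongs to the block that contains $u$.

\begin{definition}[good set]
A list of words $\tau=(g_1,\ldots,g_m)$ \emph{releases} the root $b$ if there is a $j$ with
\[
b\preceq g_j\quad\text{and}\quad |b|\ge 2j-1 .
\]
The list $\tau$ \emph{licenses} the following literals:
\begin{itemize}
\item[(L1)] $p_b$, for each root $b$;
\item[(L2)] $\neg p_v$, for each leaf $v$ with $|\rt(v)|\le 2w-2$;
\item[(L3)] all literals in the block of a released root;
\item[(L4)] $e(u)$, whenever $u\wf$ is released.
\end{itemize}
A set $Q$ of literals is \emph{good} if $|Q|\le w$, $Q$ is coherent, and some list licenses all literals of $Q$.
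\end{definition}

The empty set is good, and subsets of good sets are good. No list releases $\eps$. The next proposition rests on the counting argument behind Kraft's inequality.

\begin{proposition}\label{prop:kraft}
Let $b$ be a root that is not released by $\tau$. Every set of at most $w$ literals that belong to the block of $b$ and are licensed by $\tau$ is satisfied by a path assignment.
\end{proposition}
\begin{proof}
Choose the leaf uniformly at random. A literal of type (L1) always holds, and (L3) does not apply. A literal of type (L2) fails with probability $2^{|b|-h}\le 2^{-w-2}$. So the probability that one of the given literals of this type fails is at most $w2^{-w-2}\le\frac18$.

For (L4), let $u_0,u_1,\ldots$ be the words $u$ in the block for which $u\wf$ is released, and let $u_i\wf$ be released by the entry $g_{j_i}$. A word has at most one prefix $u\wf$ with $u$ in the block of $b$. Hence the $j_i$ are distinct, and we may assume $j_0<j_1<\cdots$. Since $b\preceq g_{j_0}$ and $b$ is not released, $|b|\le 2j_0-2$. Since $|u_i\wf|\ge 2j_i-1$, we get
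\[
|u_i|\;\ge\;2j_i-2\;\ge\;2j_0+2i-2\;\ge\;|b|+2i .
\]
The literal $e(u)$ fails with probability $\frac12$ if $u=b$, and with probability $2^{|b|-|u|}\le\frac12$ otherwise. So some $e(u_i)$ fails with probability at most $\frac12+\sum_{i\ge1}4^{-i}=\frac56$. As $\frac18+\frac56<1$, some leaf satisfies all the given literals.
\end{proof}

\begin{proposition}\label{prop:extend}
If $Q$ is good and $|Q|<w$, then every clause of $\Ccal_h$ contains a literal $q$ such that $Q\cup\{q\}$ is good.
\end{proposition}
\begin{proof}
Let $\tau$ license the literals of $Q$. Each literal needs at most one entry of $\tau$ for this. Deleting the other entries can only lower the indices of the remaining ones, which therefore still release the same roots, and possibly more. So we may assume that $\tau$ has length $m\le|Q|\le w-1$.

For (C1) take $q=p_b$. It is licensed and holds in all path assignments of its block.

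For (C2) take $q=\neg p_v$, which is licensed by (L2). Proposition~\ref{prop:kraft}, applied to the block of $\eps$, shows that $Q\cup\{q\}$ is coherent.

Now consider a clause $\neg p_v\lor D_u$ of type (C3). If $|u\wf|\ge 2m+1$, append $u\wf$ to $\tau$. The resulting list still licenses the literals of $Q$. In either case, $u\wf$ is now released or $|u\wf|\le 2m\le 2w-2$. There are three possibilities.
\begin{itemize}
\item $u\wf$ is not released. Then $q=\neg p_v$ is licensed by (L2). Coherence follows from Proposition~\ref{prop:kraft} for the block of $u\wf$.
\item $u\wf$ is released and $\rt(u)$ is not. Then $q=e(u)$ is licensed by (L4). Coherence follows from Proposition~\ref{prop:kraft} for the block of $\rt(u)$.
\item $u\wf$ and $\rt(u)$ are both released. Take a path assignment of the block of $\rt(u)$ that satisfies the literals of $Q$ in this block. It satisfies a literal $q$ of $D_u$, and $q$ is licensed by (L3).\qedhere
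\end{itemize}
\end{proof}

\section{The Lower Bound}\label{sec:lower}

A proof of $S(\alpha,z)$ may use arbitrary instances of $A$ and $B$, and it may contain cuts. We deal with both by choosing a copy of $\Ccal_h$ that the cuts do not touch and fixing the truth values of all atoms outside this copy.

\subsection{Copies of the Ground Clause Set}

Let $w\ge1$, $h=3w$ and $\alpha\ge h$. We now use words of length at most $\alpha$, with roots and blocks as before and with leaves of length $\alpha$. Define closed terms and atoms by
\begin{gather*}
t_\eps=c,\qquad t_{u\wl}=l(t_u),\qquad t_{u\wri}=r(t_u),\qquad t_{u\wf}=f(\alpha-|u|-1,t_u),\\
a_u=P(t_{\rt(u)},\,\alpha-|u|,\,t_u).
\end{gather*}
Different words give different terms $t_u$ and different atoms $a_u$.

Fix a root $o$ of length $\alpha-h$. We call the atoms $a_{ou}$ \emph{live} and identify $a_{ou}$ with the variable $p_u$ of $\Ccal_h$. The map $u\mapsto ou$ preserves roots, blocks and leaves. A term is \emph{special} if it is $t_b$ for a root $b$ comparable with $o$, that is, with $b\preceq o$ or $o\preceq b$. The first argument of a live atom is special.

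\begin{definition}[the assignment $J$]
The assignment $J$ is defined on the closed atoms that are not live. Such an atom $P(x,i,y)$ is true in $J$ iff $x$ is not special or the atom is $a_u$ for a proper prefix $u$ of $o$. Atoms with other predicate symbols get arbitrary fixed values.
\end{definition}

\begin{proposition}\label{prop:instances}
For all closed terms $i,x,y,z$, each of the following clauses contains a literal that is true in $J$ or includes a clause of $\Ccal_h$:
\begin{itemize}
\item[(a)] $P(c,\alpha,c)$ and $P(f(i,y),i,f(i,y))$;
\item[(b)] $\neg P(c,0,z)$;
\item[(c)] $\neg P(f(i,y),0,z)\lor\neg P(x,i+1,y)\lor P(x,i,l(y))\lor P(x,i,r(y))$.
\end{itemize}
\end{proposition}
\begin{proof}
Proper prefixes of $o$ are shorter than $\alpha$. This gives the following fact.
\begin{itemize}
\item[$(*)$] Let $b$ be a root comparable with $o$. Then either $P(t_b,0,z)$ is false in $J$, or $o\preceq b$ and this atom is $a_v$ for a leaf $v$ in the block of $b$.
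\end{itemize}

(a) If the first argument is not special, the atom is true in $J$. Otherwise it is $a_b$ for a root $b$ comparable with $o$. It is true in $J$ if $b$ is a proper prefix of $o$, and it is a clause (C1) if $o\preceq b$.

(b) By $(*)$ with $b=\eps$, the literal is true in $J$, or $o=\eps$ and it is a clause (C2).

(c) If $x$ is not special, the positive literals are true in $J$. So let $x$ be special. We may assume that $P(x,i+1,y)$ is not false in $J$. Then it is $a_u$ for some $u$ comparable with $o$, we have $|u|<\alpha$, and the clause is
\[
\neg P(t_{u\wf},0,z)\lor\neg a_u\lor a_{u\wl}\lor a_{u\wri}.
\]
If $u\wl$ or $u\wri$ is a prefix of the root $o$, it is a proper prefix, and the corresponding literal is true in $J$. Otherwise $u\wf$ is comparable with $o$. By $(*)$ we may assume that $o\preceq u\wf$ and that the first literal is $\neg a_v$ for a leaf $v$ in the block of $u\wf$. If $o=u\wf$, this literal is a clause (C2). If not, then $o\preceq u$ and the whole clause is of type (C3).
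\end{proof}

\subsection{Supported Sequents}

A closed formula is \emph{inert} if no live atom is an instance of one of its atomic subformulas. Closed instances of subformulas of inert formulas are inert. Every inert formula has a truth value in $J$, where the quantifiers range over the closed terms.

Let $Q$ be a good set. A closed atom is \emph{$Q$-true} if it is true in $J$ or belongs to $Q$. It is \emph{$Q$-false} if it is false in $J$ or its negation belongs to $Q$. No atom is both. A \emph{valuation} is a substitution of closed terms for all free variables.

\begin{definition}[supported sequent]
A sequent $T$ is \emph{supported} under a valuation $\sigma$ if there is a good set $Q$ such that every formula occurrence in $T\sigma$ satisfies one of the following conditions.
\begin{itemize}
\item[(S1)] It is inert. It is true in $J$ if it is in the antecedent, and false in $J$ if it is in the succedent.
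\item[(S2)] It is $G$ in the succedent, or it is a non-atomic formula in the antecedent obtained from $A$ or $B$ by instantiating zero or more leading quantifiers.
\item[(S3)] It is an atom or a disjunction of two atoms in the antecedent and contains a $Q$-true atom, or it is an atom or a conjunction of two atoms in the succedent and contains a $Q$-false atom.
\end{itemize}
\end{definition}

A sequent with the same atom on both sides is not supported. The sequent $S(\alpha,z)$ is supported under every valuation that maps $z$ to $c$: take $Q=\{a_\eps\}$ if $o=\eps$ and $Q=\emptyset$ otherwise.

\begin{proposition}\label{prop:step}
Suppose that the conclusion of an inference has at most $w$ formulas and is supported under $\sigma$. If the inference is a cut on $C$, suppose also that $C\sigma$ is inert. Then some premise is supported under a valuation that differs from $\sigma$ at most on the eigenvariable of the inference.
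\end{proposition}
\begin{proof}
Let $Q$ witness that the conclusion is supported. The context formulas of a premise occur in the conclusion, so only the auxiliary formulas need attention. For weakening and contraction there is nothing to show. For a cut, take the right premise if $C\sigma$ is true in $J$ and the left premise otherwise. For a logical inference we distinguish cases on the principal formula.

If it satisfies (S1), then by the truth conditions in $J$ the auxiliary formulas of some premise satisfy (S1). For $\forall{:}r$ and $\exists{:}l$ we assign a closed witness to the eigenvariable, which does not affect the context.

If it satisfies (S3), the inference is $\lor{:}l$ or $\land{:}r$. Take the premise with the $Q$-true or the $Q$-false atom, respectively.

Now let it satisfy (S2). An inference $\forall{:}l$ with a non-atomic auxiliary formula preserves (S2). What remains is the instantiation of the last quantifier of $A$, the instantiation of $G$, and $\impl{:}l$ on an instance of the matrix of $B$. These correspond to the clauses (a), (b) and (c) of Proposition~\ref{prop:instances}. Shrink $Q$ so that it retains at most one witnessing literal for each of the other formula occurrences of the conclusion. Then $Q$ is good and $|Q|<w$. By Propositions~\ref{prop:instances} and~\ref{prop:extend} there is a good $Q'\supseteq Q$ such that the clause has a positive literal whose atom is $Q'$-true or a negative literal whose atom is $Q'$-false. In cases (a) and (b) the auxiliary formula satisfies (S3) for $Q'$. In case (c) this holds in the left premise if the literal is negative, and in the right premise if it is positive.
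\end{proof}

\begin{theorem}\label{thm:lower}
Let $\pi$ be an \LK-proof of $S(\alpha,z)$ of width at most $w$, where $\alpha\ge3w$.
\begin{enumerate}
\item Some cut formula of $\pi$ contains the symbol $P$.
\item If all cut formulas of $\pi$ are quantifier-free, then at least $3^{\alpha-3w-1}$ different atoms occur in them.
\end{enumerate}
In particular, every cut-free proof of $S(\alpha,z)$ has width greater than $\alpha/3$.
\end{theorem}
\begin{proof}
Fix a valuation $\sigma$ with $z\sigma=c$.

(1) Choose any root $o$ of length $\alpha-3w$. If no cut formula contains $P$, all cut formulas are inert under all valuations. Proposition~\ref{prop:step} then leads from the end-sequent upwards to a supported axiom, which is impossible.

(2) All quantified formulas in $\pi$ are ancestors of $A$, $B$ or $G$. So $\pi$ has no eigenvariables, and Proposition~\ref{prop:step} never changes $\sigma$. Let $X$ be the set of atoms in the formulas $C\sigma$, where $C$ is a cut formula. For every root $o$ of length $\alpha-3w$, the set $X$ contains an atom that is live for $o$; otherwise we would again reach a supported axiom. Different roots of the same length have disjoint sets of live atoms, and there are at least $3^{\alpha-3w-1}$ roots of this length. Applying $\sigma$ does not increase the number of different atoms, so the claim follows.
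\end{proof}

\section{The Upper Bound}\label{sec:upper}

We apply the usual reduction of an atomic cut to the smaller of its two premises. The same choice underlies the logarithmic space bound for tree-like resolution~\cite{ET}. Cuts with two large premises are left in place.

\begin{theorem}\label{thm:upper}
Let $\pi$ be an ACNF of width at most $w$ with $N$ cuts, and let $d\in\mathbb N$. Then the end-sequent of $\pi$ has an ACNF of width at most $(2d+1)w$ with at most $N/2^d$ different cut formulas. If $2^d>N$, this proof is cut-free.
\end{theorem}
\begin{proof}
After renaming, we may assume that every eigenvariable of $\pi$ occurs only above its own inference. Call a cut of $\pi$ \emph{large} if the subproofs of both of its premises contain at least $2^d-1$ cuts each. Let $\kappa$ be the number of large cuts, and consider the $2\kappa$ subproofs of their premises. To each of these that contains a large cut, assign a lowermost large cut in it. This map is injective. So at least $\kappa$ of the subproofs contain no large cut, and these are pairwise disjoint. Hence $N\ge\kappa+\kappa(2^d-1)=\kappa2^d$.

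Let $\lambda(m)=\min\{d,\lfloor\log_2(m+1)\rfloor\}$. By induction we transform each subproof $\rho$ of $\pi$ with $m$ cuts into a proof $\rho^*$ of the same sequent such that
\begin{itemize}
\item $\rho^*$ has width at most $(2\lambda(m)+1)w$,
\item every cut formula of $\rho^*$ is the formula of a large cut in $\rho$, and
\item every eigenvariable of $\rho^*$ is an eigenvariable of $\rho$.
\end{itemize}
Then $\pi^*$ is as required. Axioms are unchanged. If the last inference of $\rho$ is a large cut or is not a cut, we apply it to the transformed subproofs.

Otherwise $\rho$ ends in a cut that is not large. Let its premises $\Gamma\seq\Delta,C$ and $C,\Pi\seq\Lambda$ have the subproofs $\rho_1$ and $\rho_2$, with $m_1$ and $m_2$ cuts. By symmetry assume $m_1\le m_2$. Then $m_1+1<2^d$ and $2(m_1+1)\le m+1$, so $\lambda(m_1)\le\lambda(m)-1$. Moreover $\rho_1$ has no large cut, so $\rho_1^*$ is cut-free.

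Since $C$ is atomic, its ancestors in $\rho_1^*$ are occurrences of $C$ in succedents, and only weakenings and contractions operate on them. Delete these occurrences and inferences, and merge every sequent with $\Pi\seq\Lambda$. An axiom that loses its succedent becomes $C,\Pi\seq\Lambda$, and we put $\rho_2^*$ on top of it. The other axioms are completed by weakenings. Below each binary inference we contract the two copies of $\Pi\seq\Lambda$. No eigenvariable of $\rho_1^*$ occurs in $\Pi\seq\Lambda$, so the result $\rho^*$ is a proof of $\Gamma,\Pi\seq\Delta,\Lambda$. Its cuts lie in copies of $\rho_2^*$, and its width is at most
\[
\max\{(2\lambda(m_1)+1)w+2w,\ (2\lambda(m_2)+1)w\}\le(2\lambda(m)+1)w.\qedhere
\]
\end{proof}

Consider any proof schema with atomic cuts and without defined symbols, whose numeric terms are built from variables, $0$ and successor. Every branch of its $\alpha$-th instance passes through $O(\alpha)$ links, so the instance has $2^{O(\alpha)}$ cuts. By Theorem~\ref{thm:upper} its end-sequent has a cut-free proof of width $O(\alpha)$. So the linear growth in Theorem~\ref{thm:lower} is the largest possible for such schemata.

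\section{Atomic Cuts in Schemata and Cyclic Proofs}\label{sec:main}

\subsection{Proof Schemata}

We can now state the main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item $S(n,z)$ has a proof schema with only atomic cuts and no defined symbols. It has no cut-free proof schema, with or without defined symbols.
\item Let $\Phi$ be a proof schema with end-sequent $S(n,z)$ whose instances have only quantifier-free cuts. Then $\Omega(3^\alpha)$ different atoms occur in the cuts of $\Phi\ev\alpha$.
\item For $1\le K\le3^{\alpha+1}$, let $W(\alpha,K)$ be the least width of an ACNF of $S(\alpha,z)$ with at most $3^\alpha/K$ different cut formulas. Then
\[
\tfrac13(\log_3K-1)\;\le\;W(\alpha,K)\;\le\;22\log_2K+55 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) and (2) follow from Propositions~\ref{prop:bounded} and~\ref{prop:schema} and Theorem~\ref{thm:lower}.

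For (3) let $w=W(\alpha,K)$. If $\alpha<3w$, then $3w>\log_3K-1$. Otherwise Theorem~\ref{thm:lower} gives $3^{\alpha-3w-1}\le3^\alpha/K$, that is, $3w\ge\log_3K-1$. For the upper bound apply Theorem~\ref{thm:upper} with $d=\lceil\log_2K\rceil+1$ to $\Psi\ev\alpha$, which has width at most $11$ and fewer than $2\cdot3^\alpha$ cuts.
\end{proof}

The negative statements in (1) and (2) hold for every notion of schema whose instances are \LK-proofs built from instances of finitely many sequents. The number of parameters and the form of the recursion play no role.

\subsection{Cyclic Proofs}

We use the calculus \CLKID\ of~\cite{BS} with one inductive predicate $\Nat$, generated by $0$ and successor. Besides the rules of \LK, with shared contexts and arbitrary axioms $\Gamma,C\seq C,\Delta$, it has a substitution rule, rules for equality, right rules for $\Nat$, and a case rule for $\Nat(t)$ in the antecedent. The two premises of the case rule assume $t=0$, and $t=k+1,\Nat(k)$ for a fresh $k$. A \emph{cyclic proof} is a finite derivation in which leaves may point back to identical inner sequents. Some tail of every infinite path must carry a \emph{trace} of antecedent formulas $\Nat(t)$ that passes from $\Nat(t)$ to $\Nat(k)$ in a case rule infinitely often. The calculus has only one sort, so we forget the sorts in $S$. They were not used in Section~\ref{sec:lower}.

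\begin{theorem}
The sequent $(\Nat(n)\seq)\circ S(n,z)$ has a cyclic proof in which all cuts are atomic. In every cyclic proof of it, some cut formula contains $P$.
\end{theorem}
\begin{proof}
Add $\Nat(n)$ to the antecedents of the end-sequents of $\varphi$ and $\psi$. Derive each of them by the case rule and the left equality rule from its base and step proofs, carrying $\Nat(k)$ up to the links. Replace each link by a substitution inference and a pointer. Every infinite path meets the case rule infinitely often, and the formulas with $\Nat$ on it form the required trace.

Conversely, suppose that a cyclic proof has no cut containing $P$. Let $w$ be its width, $\alpha=3w$ and $o=\eps$. Let $J$ interpret equality as identity of closed terms and $\Nat$ as the set of numerals. The end-sequent is supported under a valuation that maps $n$ to $\alpha$ and $z$ to $c$.

No axiom is supported. Indeed, all formulas containing $P$ are ancestors of formulas of $S$. If such a formula is not atomic, its main symbol is $\forall$, $\impl$ or $\lor$ in an antecedent and $\exists$ or $\land$ in a succedent. So a formula that occurs on both sides is atomic or inert. Likewise, no sequent with $t=t$ or $\Nat(0)$ in the succedent is supported.

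From a supported sequent we can always pass to a supported premise. For the rules of \LK\ the proof of Proposition~\ref{prop:step} applies, since it does not depend on how the contexts are distributed. For a substitution inference we compose the substitution with the valuation. For the left equality rule, the two sides of the equation become the same closed term, so the closed premise is a subsequent of the closed conclusion. For the right rule with conclusion $\Nat(t+1)$, the formula $\Nat(t)$ is false in $J$ as well. For the case rule, the value of $t$ is a numeral. We take the first premise if it is $0$, and otherwise the second, assigning the predecessor to $k$.

This produces an infinite path. Along any trace on it, the numeral in the traced formula decreases at each passage from $\Nat(t)$ to $\Nat(k)$ and is otherwise unchanged. So no trace has infinitely many such passages, a contradiction.
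\end{proof}

\subsection{Resolution}

\begin{theorem}
$\Ccal_h$ has a tree-like resolution refutation whose clauses have at most $5$ literals. However its clauses are bracketed, every cut-free \LK-proof of $\Ccal_h\seq$ contains a sequent with at least $\lfloor h/3\rfloor$ formulas that are not clauses of $\Ccal_h$ in the antecedent.
\end{theorem}
\begin{proof}
The refutation is in Example~\ref{ex:res}. Let $w=\lfloor h/3\rfloor\ge1$ and suppose that every sequent has fewer than $w$ such formulas. Each of them is a subclause in the antecedent or an atom $p$ in the succedent, which we read as $\neg p$. We go upwards from the end-sequent and maintain a good set $Q$ that contains a literal of each of these formulas. When one of them is decomposed, we follow its literal. When a clause of $\Ccal_h$ is decomposed, we shrink $Q$ to fewer than $w$ literals, extend it by Proposition~\ref{prop:extend} and follow the new literal. At an axiom $p\seq p$ we have $\neg p\in Q$, and $p$ belongs to $Q$ or is a clause (C1). This contradicts coherence.
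\end{proof}

\section{Open Problems}

By Theorem~\ref{thm:lower}, a formalism that describes cut-free proofs for all schematic ACNFs must let its sequents grow. The clause variables in the resolution schemata of~\cite{DLRW} are one way to do this, but correctness is defined there by checking all instances. It would be useful to have a calculus with growing contexts in which correctness is a simple syntactic condition and the transformation of Theorem~\ref{thm:upper} can be carried out on the schema itself.

Our example uses a ternary predicate and three links in each step proof. We do not know whether linear cut-free width can be forced, without defined symbols, by two links per step or in a signature with only unary predicate and function symbols.

\end{document}
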